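# Best Arm Identification on Every Feedback Graph: A Triple-Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the minimax sample complexity of finding an $\varepsilon$-optimal arm can be computed from a feedback graph. For general graphs on $n$ vertices, the known bounds differ by a factor $\ln n$. We introduce a graph quantity that determines the sample complexity of every graph, deterministic or stochastic, within a factor $O(J^3\ln J)$, where $J=\lceil\ln\ln\ln n\rceil$. This accuracy is attainable in randomized polynomial time. We then show that a gap of this form is necessary. Approximation within any constant is NP-hard, and approximation within $J^c$, for some $c>0$, would give quasi-polynomial randomized algorithms for NP. Similar limits apply to polynomial-time learners.

## 1 INTRODUCTION

In best arm identification, a learner samples $n$ unknown reward distributions and must return one whose mean is within $\varepsilon$ of the largest. At constant confidence this takes $\Theta(n/\varepsilon^2)$ rounds if each round reveals one arm (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006), and $\Theta(\ln n/\varepsilon^2)$ rounds if it reveals all of them. A feedback graph (Mannor and Shamir, 2011) describes the intermediate cases by listing the arms that each action reveals.

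How the graph determines the difficulty of learning has mostly been studied for regret. Alon et al. (2015) found the minimax rates up to logarithmic factors. Chen et al. (2021), He and Zhang (2022) and Eldowa et al. (2023) sharpened the dependence on the graph, and He and Zhang present its exact determination as the goal of this line of work.

Less is known for pure exploration. Russo et al. (2025) obtain the instance-dependent sample complexity for stochastic graphs as the error probability tends to zero. At constant confidence, Chen et al. (2024) prove that a disjoint union of cliques of sizes $n_i$ has minimax sample complexity $\Theta(\sum_i\ln(n_i+1)/\varepsilon^2)$. For a general graph with fractional domination number $\delta^*$, the standard arguments give
$$\Omega(\delta^*/\varepsilon^2)\quad\text{and}\quad O(\delta^*\ln n/\varepsilon^2).\tag{1}$$
This leaves open whether some efficiently computable quantity gives the sample complexity of every graph up to a constant.

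We show that none does unless P = NP, and we determine the best achievable accuracy up to its exponent. Under a standard complexity assumption, that accuracy is $(\ln\ln\ln n)^{\Theta(1)}$.

The positive result measures the cost of observing most of a random set of vertices. This notion is a form of contention resolution (Chekuri et al., 2014). Geometrically increasing sampling levels, which we also use, appear in the stochastic scheduling algorithm of Crutchfield et al. (2008).

The negative result embeds a common supersequence problem in a feedback graph. It adapts the cyclic ordering gadget of Galil and Megiddo (1977) and the string products of Jiang and Li (1995). Our learner may neglect some strings, so we need an average-case version of the product argument.

## 2 PROBLEM SETTING

### 2.1 Graphs

A feedback graph on $V=[n]$, $n\ge2$, is a matrix $G\in[0,1]^{n\times n}$ with $g_u:=\max_vG_{v,u}>0$ for every $u$. It is *deterministic* if its entries are $0$ or $1$.

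A *design* is a vector $x\in\mathbb R_+^n$. Its cost is $|x|=\sum_vx_v$, and its observation rates are $m(x)=G^\top x$. For $S\subseteq V$ let
$$f(S)=\min\{|x|:m_u(x)\ge1\ \ \forall u\in S\},\qquad w(S)=\sum_{u\in S}1/g_u,$$
and let $x^S$ attain $f(S)$. The function $f$ is monotone and subadditive, $f\le w$, and $1/g_u\le\delta^*:=f(V)$.

Put
$$\Lambda=\ln n,\qquad J=\lceil\ln\ln\ln n\rceil,\qquad\eta=\frac1{100J},\qquad t_j=2Je^j\quad(0\le j\le J).$$

**Definition 1 (Graph quantities).**

- Let $\Psi=\min_{x\ge0}\big\{|x|+\sum_ue^{-m_u(x)}/(\Lambda g_u)\big\}$, attained at $x^\Psi$.
- Let $X$ contain each vertex independently with probability $e^{-t}$. Then $\Phi(t)$ is the least $b$ for which there is a random set $B\subseteq X$ such that $f(B)\le b$ always, and $\mathbb P(u\notin B\mid u\in X)\le\eta$ for all but at most $e^{2t}$ vertices $u$.
- Let $\Gamma=\delta^*+\Psi+\max_{0\le j<J}t_j\Phi(t_j)$.

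We assume that $n$ exceeds a universal constant. For smaller $n$ set $\Gamma=\delta^*$ and $J=1$, in which case our bounds reduce to (1).

**Example 2.1.** For bandit feedback, $\Gamma=\Theta(\delta^*)=\Theta(n)$. For full feedback, $\delta^*=1$ and $\Gamma=\Theta(\Psi)=\Theta(\ln n)$.

### 2.2 Best Arm Identification

**Setting.** Each vertex $u$ has an unknown reward distribution on $[0,1]$ with mean $\mu_u$, and $\mu^*=\max_u\mu_u$. The learner knows $G$. When it plays $v$, it receives, for each $u$ with probability $G_{v,u}$, a fresh sample labelled $u$. All activations and samples are independent.

**Objective.** A learner is $\varepsilon$-PAC if, on every instance, it stops at an almost surely finite time $\tau$ and returns $\hat a$ with $\mathbb P(\mu_{\hat a}\ge\mu^*-\varepsilon)\ge0.95$. The sample complexity $T(G,\varepsilon)$ is the infimum, over such learners, of the worst-case value of $\mathbb E\tau$.

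**Notation.** Throughout, $\varepsilon\in(0,1/8]$ and $W=\varepsilon^2T(G,\varepsilon)$. The letter $C$ denotes a universal constant that may change between occurrences. The vector $N$ counts the plays of each vertex, and $M_u$ counts the observations of $u$.

## 3 SAMPLE COMPLEXITY LOWER BOUND

After about $s/\varepsilon^2$ samples, a fraction $e^{-s}$ of the ordinary arms still look like the best arm. A learner must keep observing most of them. The following lemma turns such a learner into a design.

**Lemma 1.** Let $\zeta\in(0,1/4]$ and $s\in[1,\infty)^V$. Let $X$ contain each $u$ independently with probability $e^{-s_u}$. There are a fixed set $K\subseteq V$ and a random design $x$, coupled with $X$, such that
$$|x|\le CW\ln(1/\zeta),\qquad\sum_{u\in K}e^{-3s_u/4}\le1,\qquad\mathbb P(m_u(x)<s_u\mid u\in X)\le\zeta\quad\forall u\notin K.$$

**Theorem 1.** For every graph, $T(G,\varepsilon)\ge\dfrac{\Gamma}{C\varepsilon^2\ln(2J)}$.

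Both results are proved in Appendix A.

## 4 ELIMINATION ALGORITHM

The algorithm alternates between testing a set of arms and selecting, among those that pass, a subset that is cheaper to observe. Proofs are in Appendix B.

### 4.1 Selection Rule

The definition of $\Phi$ concerns one distinguished vertex in a random set of known law. A learner may instead face many good arms, together with bad arms that pass a test with unknown probabilities. The next lemma bridges this difference.

**Lemma 2.** Let $t\in\{t_0,\dots,t_{J-1}\}$, and let $U\subseteq V$ satisfy $w(U)\le100\Lambda\Gamma$. There is a randomized rule that maps each $S\subseteq U$ to at most two *nominees* and a set $B\subseteq S$ with $f(B)\le2\Gamma/t$, and that has the following property.

Let $A\subseteq U$ be nonempty. Suppose $S$ contains $A$, and contains each other $u\in U$ independently with probability $q_u\le e^{-3t}$. Then, with probability at least $1-6\eta$, either $B$ meets $A$ or a nominee lies in $A$.

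### 4.2 Sampling Rule

Fix a margin $\xi\in(0,1]$. Given a design with $m_u=m_u(x)\ge1$ on $B$, the routine $\mathrm{Test}(B,x,\theta)$ plays each $v$ an independent $\mathrm{Poisson}(8x_v/\xi^2)$ number of times. It returns the arms $u\in B$ that receive at least $\lceil m_u/\xi^2\rceil$ samples and whose first $\lceil m_u/\xi^2\rceil$ samples average at least $\theta-\xi$.

**Algorithm 1: $\mathrm{Find}(\theta,\Delta)$.** Set $\xi=\Delta/(2J+6)$ and $\theta_j=\theta-2j\xi$.

1. Let $U=B_0=\mathrm{Test}(V,x^\Psi+10x^V,\theta_0)$. If $w(U)>100\Lambda\Gamma$, nominate $u\in U$ with probability proportional to $1/g_u$ and go to step 4.
2. For $j=0,\dots,J$, let $S_j=\mathrm{Test}(B_j,3t_jx^{B_j},\theta_{j+1})$. If $j<J$, apply Lemma 2 at level $t_j$ to $S_j$, obtaining $B_{j+1}$ and nominees.
3. If $w(S_J)>\Gamma$, nominate $u\in S_J$ with probability proportional to $1/g_u$. Otherwise nominate a $\xi$-optimal arm of $S_J$, found by weighted median elimination (Appendix B.2).
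4. Estimate all nominees within $\xi/2$ and return the empirically best one. If there are none, return any arm.

### 4.3 Sample Complexity Guarantees

A search over the threshold $\theta$ turns Algorithm 1 into a PAC learner.

**Theorem 2.** For every graph, $T(G,\varepsilon)\le CJ^3\Gamma/\varepsilon^2$.

**Proposition 1.** For rational $G$, a randomized polynomial-time algorithm computes a number $\hat\Gamma$ that, with probability at least $0.9$, satisfies Theorems 1 and 2 in place of $\Gamma$.

**Discussion.** The sample complexity can therefore be approximated within $O(J^3\ln(2J))$. The rule in Lemma 2 comes from the minimax theorem, so we do not claim that the learner itself runs in polynomial time.

## 5 HARDNESS OF APPROXIMATION

**Theorem 3.** There is $c>0$ such that the following hold for every fixed $\varepsilon\le1/8$, even on deterministic graphs.

1. Approximating $T(G,\varepsilon)$ within any constant factor is NP-hard.
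2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time $\varepsilon$-PAC learner has worst-case expected stopping time $O(T(G,\varepsilon))$ on every $G$.
3. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\ln\ln\ln\ln n)})$, neither a randomized polynomial-time approximation algorithm nor a polynomial-time learner achieves a factor $O(J^c)$.

A learner's running time is measured in the size of $G$ and the number of rounds. The theorem follows from the two statements below. Proofs are in Appendix C.

### 5.1 Common Supersequences

Write $Y\preceq\omega$ if the string $Y$ is a subsequence of the word $\omega$.

**Lemma 3.** There are a constant $\lambda>1$ and a power of two $c_0\ge\lambda$ with the following property. Given a SAT formula $\varphi$ and $k\ge1$, put $Q=c_0^k$. For some $p=\mathrm{poly}(|\varphi|)$ with $p\ge|\varphi|$, one can construct in time $p^{O(k)}$ an integer $L\ge p^k$ and a family of strings over $p^k$ letters such that:

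1. There are at most $QL$ strings, each of length between $1$ and $Q$. Each letter has at most $Q$ occurrences in the whole family.
2. If $\varphi$ is satisfiable, the strings have a common supersequence of length $L$.
3. Otherwise, there is a random string $Y$ from the family with $\mathbb P(Y\preceq\omega)\le|\omega|/(\lambda^kL)$ for every word $\omega$, and $\mathbb P(a\in Y)\le Q/L$ for every letter $a$.

### 5.2 From Strings to Graphs

Put $H=Q^2$ and $R=Q^{10}$. Repeat each letter of each string $Y$ consecutively $Q$ times. This gives $h=Q|Y|\le H$ *stages*, with letters $a(Y,1),\dots,a(Y,h)$. Set $\kappa_0=2^{R^h}$ and $\kappa_j=2^{R^h-R^j}$ for $1\le j\le h$. The graph has three kinds of vertices.

- **Group arms.** Each string $Y$ has a group of $\kappa_0$ arms without outgoing edges. Each arm has a colour vector $z\in\prod_{j\le h}[R^{H-j}]$, and all colour vectors occur equally often.
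- **Probes.** A probe of letter $a$ specifies, for every $(Y,j)$ with $a(Y,j)=a$, a colour in $[R^{H-j}]$ and a list of $\kappa_{j-1}$ arms of group $Y$. It observes the listed arms whose $j$th colour is the specified one. There is one probe for every such specification.
- **A hub**, which observes itself and all probes.

Later stages have fewer colours, so they sample faster. They also have shorter lists, so they help only after the earlier stages have narrowed down the group.

**Proposition 2.** Suppose that $Q$ exceeds a universal constant and $Q^3\le\ln\ln\ln p$. Then $p\le n\le p^{O(k)}$. Let $T_0=LQR^H$.

1. If $\varphi$ is satisfiable, then $T(G,\varepsilon)\le CT_0/\varepsilon^2$.
2. Otherwise, every $\varepsilon$-PAC learner satisfies $\mathbb P(\tau>\lambda^kT_0/640)\ge3/4$ when all arms are $\mathrm{Ber}(1/2)$.

## 6 CONCLUSIONS

At constant confidence, the sample complexity of every feedback graph can be approximated within a power of $\ln\ln\ln n$. Under the assumption of Theorem 3, some positive power is necessary, because the learner must also choose the order of its observations. The exact exponent remains open, as does the existence of a polynomial-time learner that attains Theorem 2.

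# Supplementary Material

## A Sample Complexity Lower Bound

Under $\mathbb P_0$ all arms are $\mathrm{Ber}(1/2)$. Under $\mathbb P_u$, arm $u$ is instead $\mathrm{Ber}(1/2+2\varepsilon)$, so it is the only correct answer.

### A.1 Fractional domination

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1), in the graph form derived by Russo et al. (2025). If two instances differ only in the law of arm $u$, then every event $E$ determined at time $\tau$ satisfies
$$m_u(\mathbb EN)\,\mathrm{KL}(\nu_u,\nu_u')\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E)).$$

Apply this to $\mathbb P_0$ and $E=\{\hat a=u\}$. Raise $\mu_u$ by $2\varepsilon$ if $\mathbb P_0(E)\le1/2$, and lower it by $2\varepsilon$ otherwise. In both cases $16\varepsilon^2m_u(\mathbb E_0N)\ge\mathrm{kl}(0.5,0.95)$. Hence
$$1\le\delta^*\le CW.\tag{2}$$

### A.2 Proof of Lemma 1

Take a learner with worst-case $\mathbb E\tau\le2T(G,\varepsilon)$ and truncate it at $\lceil8T(G,\varepsilon)\rceil$ rounds. A majority vote over $O(\ln(1/\zeta))$ runs always uses at most $CT(G,\varepsilon)\ln(1/\zeta)$ rounds, and satisfies $\mathbb P_u(\hat a\ne u)\le\zeta/8$ for all $u$. We work with this amplified learner.

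Let $s_0=4\ln(8/\zeta)$ and $K=\{u:\mathbb P_0(\hat a=u)\ge e^{-3s_u/4}\}$. The required bound on $K$ is immediate.

**The coupling.** Let the learner read the samples of each arm from a tape. For $s_u\ge s_0$, put $k_u=\lfloor s_u/(64\varepsilon^2)\rfloor$. Under $\mathbb P_u$, the likelihood ratio of the first $k_u$ entries has mean $(1+16\varepsilon^2)^{k_u}\le e^{s_u/4}$. It is therefore at most $e^{s_u/2}$ with probability at least $1/2$.

Let $\tilde\nu_u$ be the law of these entries conditioned on that event. Its density is at most $2$ with respect to $\mathbb P_u$, and at most $2e^{s_u/2}\le e^{s_u}$ with respect to $\mathbb P_0$. Thus their law under $\mathbb P_0$ is a mixture of $\tilde\nu_u$, with weight $e^{-s_u}$, and a residual law.

Draw these entries from $\tilde\nu_u$ if $u\in X$, and from the residual law otherwise. Draw all other entries from $\mathrm{Ber}(1/2)$. Marginally, all tapes have law $\mathbb P_0$. Run the learner and set
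$$x=256\varepsilon^2N+s_0x^V.$$
By (2), $|x|\le CW\ln(1/\zeta)$. If $s_u<s_0$, then $m_u(x)\ge s_u$ always.

**Vertices $u\notin K$ with $s_u\ge s_0$.** Conditioning on $u\in X$ changes only the first $k_u$ entries of tape $u$. The two density bounds give
$$\mathbb P(\hat a=u\mid u\in X)\le2e^{-s_u/4}\le\zeta/4,\qquad\mathbb P(\hat a\ne u,\ M_u\le k_u\mid u\in X)\le\zeta/4.$$
So $M_u\ge r:=s_u/(64\varepsilon^2)\ge s_u$ with conditional probability at least $1-\zeta/2$.

For any fixed tapes, $\exp(M_u-(e-1)m_u(N))$ is a supermartingale over the rounds. Hence $M_u\ge r$ and $m_u(N)<r/4$ hold together with conditional probability at most $e^{-r/2}\le\zeta/2$. Outside these two failure events, $m_u(x)\ge s_u$. ∎

### A.3 Proof of Theorem 1

Apply Lemma 1 with $s\equiv t$ and $\zeta=\eta$. Then $|K|\le e^{3t/4}$, and the set $B=\{u\in X:m_u(x)\ge t\}$ has $f(B)\le|x|/t$. Therefore $t\Phi(t)\le CW\ln(2J)$.

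To bound $\Psi$, put $b_u=1/(\Lambda g_u)$. Lagrange duality gives
$$\Psi=\max_{y\ge0,\ Gy\le1}\sum_u\inf_{m\ge0}(y_um+b_ue^{-m})=\sup_{0<y\le b,\ Gy\le1}\sum_uy_u\Big(1+\ln\frac{b_u}{y_u}\Big).$$
Fix such a $y$. Apply Lemma 1 with $s_u=1+\ln(b_u/y_u)$ and $\zeta=1/4$, so that $b_ue^{-s_u}=y_u/e$.

Each sum $Z_v=\sum_{u\in X}G_{v,u}b_u$ has mean at most $1/e$ and independent terms in $[0,1/\Lambda]$. Hence $\mathbb Ee^{\Lambda Z_v}\le e^\Lambda$, and $\mathbb E\max_vZ_v\le2$. It follows that
$$\frac3{4e}\sum_{u\notin K}y_us_u\le\mathbb E\sum_{u\in X}b_um_u(x)=\mathbb E\sum_vx_vZ_v\le CW.$$
Since $b_u\le\delta^*$, the remaining terms satisfy
$$\sum_{u\in K}y_us_u\le e\delta^*\sum_{u\in K}s_ue^{-s_u}\le C\delta^*.$$
Thus $\Psi\le CW$, and (2) completes the proof. ∎

## B Analysis of the Algorithm

### B.1 Selection rule: proof of Lemma 2

There are finitely many deterministic rules. By the minimax theorem, it suffices to construct a rule for each finitely supported prior on $(A,q)$.

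Put $\alpha=e^{-t}$ and $D=\ln\Lambda+\frac32\ln(1/\eta)$. Since $D\le2e^J$ and $\alpha\le e^{-2J}$, we have $12D\alpha\le\eta^2$.

Let $K$ be the exceptional set in the definition of $\Phi(t)$. The first nominee is an element of $S\cap K$, if there is one. When $A$ meets $K$, this nominee lies in $A$ except with probability $|K|\alpha^3\le\alpha$. We may therefore condition the prior on $A\cap K=\emptyset$.

Let $a=\min A$. Let $p$ be its prior law and $r$ its posterior law given $S$.

**A choice function.** Order the sets $B\subseteq U$ with $f(B)\le\Phi(t)$ by $p(B)$, breaking ties in a fixed way. Let $\mathrm{ch}(Y)$ be the highest such set contained in $Y$.

Suppose $X$ contains each vertex of $U$ independently with probability $\alpha$, independently of $a$. Then
$$\mathbb P\big(a\notin\mathrm{ch}(X\cup\{a\})\big)=\frac{\mathbb E\,p(X\setminus\mathrm{ch}(X))}{\alpha}\le\eta.\tag{3}$$
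Indeed, $p(K)=0$, and $\mathrm{ch}$ retains at least as much weight as the random set of Definition 1 restricted to $U$.

**The rule.** Reveal the indicators $I_u=\mathbf 1\{u\in S\}$ in increasing order of $u$, and put
$$\pi_u=\mathbb P(I_u=1\mid I_{<u}).$$
The second nominee is the first $u\in S$ with $\pi_u>\alpha^2$, if there is one.

Let $U'=\{u:\pi_u\le\alpha^2\}$. Using fresh coins, form a padding set $P$. It contains $u\in U'$ with probability $(\alpha-\pi_u)/(1-\pi_u)$, and $u\in U\setminus U'$ with probability $\alpha$.

Put $\bar w_u=w(\{u\})/w(U)$ and $F=\{u:r_u>\Lambda^2\bar w_u\}$. The rule returns
$$B=S\cap(\mathrm{ch}(Y)\cup F),\qquad\text{where }Y=P\cup(S\cap U').$$
Since $w(F)\le w(U)/\Lambda^2\le\Gamma/t$, we have $f(B)\le2\Gamma/t$.

**The second nominee.** Given the past, with or without $a$, the probability that $u\in S\setminus A$ is at most $\alpha^3$. If $\pi_u>\alpha^2$, this is at most $\alpha\pi_u$. Summing over the position of the nominee shows that it exists and lies outside $A$ with probability at most $\alpha\le\eta$.

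**Information about $a$.** Let $\pi_u'=\mathbb P(I_u=1\mid I_{<u},a)$ and
$$h_u=1-\sqrt{\pi_u\pi_u'}-\sqrt{(1-\pi_u)(1-\pi_u')}\ \ge\ \tfrac12\big(\sqrt{\pi_u}-\sqrt{\pi_u'}\big)^2.$$
By Bayes' rule, $\sqrt{p_a/r_a}$ is a product of one factor per vertex. Given the past and $a$, the factor of $u$ has mean $1-h_u\le e^{-h_u}$. Therefore
$$\mathbb E\big[e^{\sum_uh_u}\sqrt{p_a/r_a}\big]\le1.$$
Also $\mathbb P(p_a<\eta\bar w_a)\le\eta$. By Markov's inequality, outside an event of probability $2\eta$, either $a\in F$ or $\sum_uh_u\le D$. In the first case the rule succeeds.

Call $u$ *early* if $\sum_{v\le u}h_v\le D$. This is determined by $I_{<u}$ and $a$. It remains to treat the event that all vertices are early and there is no second nominee.

**Vertices predicted by $a$.** Put
$$U''=\{u\in U':\pi_u'>2\alpha^2\},\qquad A'=S\cap U''.$$
If there is no second nominee, then $a\in A'$, because $\pi_a'=1$.

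Every $u\in U''$ has $h_u\ge\alpha^2/12$, so at most $12D/\alpha^2$ of them are early. Hence some early vertex of $A'$ lies outside $A$ with probability at most $12D\alpha\le\eta$.

**The other vertices.** Let $Y^\circ=P\cup(S\cap(U'\setminus U''))$, so that $Y=Y^\circ\cup A'$. Let $\alpha_u$ be the probability that $u\in Y^\circ$, given $a$ and all earlier indicators and coins.

For $u\notin U'$ we have $\alpha_u=\alpha$. For $u\in U'$,
$$(\alpha_u-\alpha)^2\le\big(\pi_u'\mathbf 1\{u\notin U''\}-\pi_u\big)^2\le12\alpha^2h_u.$$
For $u\notin U''$, the last step uses $(\sqrt{\pi_u}+\sqrt{\pi_u'})^2\le6\alpha^2$. For $u\in U''$, it uses $h_u\ge\alpha^2/12$. Consequently
$$\mathrm{kl}(\alpha_u,\alpha)\le\frac{(\alpha_u-\alpha)^2}{\alpha(1-\alpha)}\le24\alpha h_u.$$

Resample the membership of each non-early vertex in $Y^\circ$ with an independent $\mathrm{Ber}(\alpha)$ coin. This changes nothing on the event under consideration. By the chain rule and convexity, the resulting law given $a$ is within divergence $24\alpha D$ of the product law. Pinsker's inequality and (3) then give
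$$\mathbb P\big(a\notin\mathrm{ch}(Y^\circ\cup\{a\})\big)\le\eta+\sqrt{12D\alpha}\le2\eta.$$

Finally, suppose that $a\in A'\subseteq A$ and $a\in\mathrm{ch}(Y^\circ\cup\{a\})$. If $\mathrm{ch}(Y)$ missed $A'$, it would be contained in $Y^\circ\cup\{a\}\subseteq Y$. It would then equal $\mathrm{ch}(Y^\circ\cup\{a\})$, which contains $a$, a contradiction. So $B$ meets $A$.

The failure probabilities sum to at most $6\eta$. ∎

### B.2 Sample complexity: proof of Theorem 2

**Tests.** A test takes $8|x|/\xi^2$ rounds in expectation. Arm $u$ receives a $\mathrm{Poisson}(8m_u/\xi^2)$ number of samples. The Poisson tail bound and Hoeffding's inequality give two facts.

- An arm with $\mu_u\ge\theta$ fails with probability at most $2e^{-m_u}$.
- Given the plays, arms pass independently, and an arm with $\mu_u<\theta-2\xi$ passes with probability at most $e^{-m_u}$.

In the same way, playing a multiple of $x^V$ estimates any $k$ arms within $\xi/2$, with failure probability $\zeta$, in $O(\delta^*\ln(2k/\zeta)/\xi^2)$ expected rounds.

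**Weighted median elimination.** Median elimination finds a $\xi$-optimal arm among $k$, with failure probability $\zeta$, from $O(k\ln(1/\zeta)/\xi^2)$ samples (Even-Dar et al., 2006). One sample of $u$ costs $1/g_u$ expected rounds.

Split $S$ into the classes $2^i\le1/g_u<2^{i+1}$, and let $i^*$ be the largest index present. Run median elimination in each class with accuracy $\xi/2$ and failure probability $1/200$. Only the run in the class of the best arm needs to succeed.

Then estimate the winner of class $i$ within $\xi/4$, with failure probability $2^{i-i^*}/400$, and take the best. The result is $\xi$-optimal in $S$ with probability $0.99$. The expected cost is $O(w(S)/\xi^2)$, because $\sum_{i\le i^*}2^i(i^*-i+1)=O(2^{i^*})$.

**Cost of Find.** The design in step 1 costs $O(\Gamma)$. In step 2, the design for $j=0$ costs at most $6J\delta^*$, and each later one costs at most $3t_j\cdot2\Gamma/t_{j-1}=6e\Gamma$. Including steps 3 and 4, the expected number of rounds on every instance is
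$$O(J\Gamma/\xi^2)=O(J^3\Gamma/\Delta^2).$$

**Correctness of Find.** Suppose $\mu^*\ge\theta$. The best arm enters $U$ except with probability $2e^{-10}$. The arms of $U$ with mean below $\theta_1$ have expected weight at most $\Lambda\Psi$. So step 1 nominates such an arm with probability at most $0.01$.

Suppose $B_j$ contains an arm of mean at least $\theta_{j+1}$. Then
$$A_j=\{u\in S_j:\mu_u\ge\theta_{j+2}\}$$
is nonempty except with probability $2e^{-3t_j}$. Condition on the past, on the plays, and on the outcomes of all arms of mean at least $\theta_{j+2}$. The set $S_j$ then has the law required by Lemma 2. For $j<J$, it follows that $B_{j+1}$ or a nominee contains an arm of $A_j$, except with probability $6\eta$.

In step 3, $\mathbb E\,w(S_J\setminus A_J)\le100\Lambda\Gamma e^{-3t_J}\le\Gamma/100$. So each branch of that step errs with probability at most $0.01$. Allow the same error in step 4. A union bound shows that, with probability at least $1/2$, Find returns an arm of mean at least $\theta_{J+2}-2\xi=\theta-\Delta$.

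**Threshold search.** Let $k^*=\lceil\log_2(1/\varepsilon)\rceil$. At scale $k=0,\dots,k^*$, put $\Delta=2^{-k}$ and maintain $\ell$ with $\mu^*\in[\ell,\ell+\Delta]$. Initially $\ell=0$.

For each $i=0,\dots,8$, run $\mathrm{Find}(\ell+i\Delta/8,\Delta/8)$ independently $C(k^*-k+1)$ times. Estimate all returned arms within $\Delta/8$. Except with probability $2^{k-k^*}/100$, all estimates are accurate and some returned arm has mean at least $\mu^*-\Delta/4$.

Replace $\ell$ by the largest estimate minus $\Delta/8$. Then $\mu^*\in[\ell,\ell+\Delta/2]$, and the corresponding arm has mean at least $\ell$. Output this arm after the last scale. The total error is at most $0.02$, and the expected cost is
$$O\Big(J^3\Gamma\sum_{k\le k^*}4^k(k^*-k+1)\Big)=O(J^3\Gamma/\varepsilon^2).\qquad∎$$

### B.3 Computation: proof of Proposition 1

The number $\delta^*$ is the value of a linear program. The convex program for $\Psi$ can be solved to additive accuracy $\delta^*$ in polynomial time.

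For $t=t_j$, draw independent copies $X_1,\dots,X_n$ of $X$. Let $\hat\Phi(t)$ be the minimum of $\max_i|x_i|$ over designs $x_1,\dots,x_n$ satisfying
$$\sum_u(d_u-\eta/8)_+\le e^t,\qquad d_u=\frac{e^t}n\sum_{i:\,u\in X_i}(1-m_u(x_i))_+.$$
This is a linear program of polynomial size. Define $\hat\Gamma$ using $\hat\Phi$ in place of $\Phi$. Note that $e^t=n^{o(1)}$.

**Upper bound.** Apply Lemma 1 independently to each $X_i$, with $s\equiv t$ and $\zeta=\eta/16$, and divide the designs by $t$. By Hoeffding's inequality, with probability at least $1-1/n$ every $d_u$ exceeds its mean by at most $\eta/16$. Then only vertices of $K$ contribute to the constraint, each at most $1$. Hence $t\hat\Phi(t)\le CW\ln(2J)$.

**Lower bound.** Suppose $\mathbb P(\hat\Phi(t)\le b)\ge1/n$. Condition on this event, take an optimal solution, and choose $i$ uniformly. By Jensen's inequality, all but $8e^t/\eta\le e^{2t}$ vertices satisfy
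$$e^t\,\mathbb E\big[\mathbf 1\{u\in X_i\}(1-m_u(x_i))_+\big]\le\eta/4.$$

The conditioned sample has divergence at most $\ln n$ from its product law. So the law of $X_i$ is within total variation $\sqrt{\ln n/(2n)}\le\eta e^{-t}/4$ of that of $X$.

Given $X$, draw $x$ from the conditional law of $x_i$ given $X_i=X$, taking $x=0$ outside the support. The same vertices satisfy $\mathbb E[(1-m_u(x))_+\mid u\in X]\le\eta/2$. By Markov's inequality, the set $B=\{u\in X:m_u(x)\ge1/2\}$ shows that $\Phi(t)\le2b$.

Thus $\mathbb P(\hat\Phi(t)<\Phi(t)/2)\le1/n$. A union bound over the levels gives $\Gamma/C\le\hat\Gamma\le CW\ln(2J)$ with probability at least $0.9$. ∎

## C Hardness of Approximation

Notation introduced in this appendix is local to it.

### C.1 Proof of Lemma 3

We use two published facts.

- SAT reduces in polynomial time to 3-CNF formulas in which every clause has three distinct variables, every variable occurs five times, and either all clauses are satisfiable or every assignment falsifies a fixed positive fraction (Feige, 1998). By taking disjoint copies, we may assume the output has at least $|\varphi|$ variables.
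- On any number of vertices, one can construct in polynomial time a bounded-degree graph with edge expansion at least a constant $h_0>0$ (see Dinur, 2007).

**Cyclic triples.** A linear order *satisfies* a triple $abc$ if the letters appear as $abc$, $bca$ or $cab$. If it satisfies $abc$ and $acd$, it satisfies $bcd$.

Give each variable three letters $\alpha,\beta,\gamma$. Its positive literal has $(a,b,c)=(\alpha,\beta,\gamma)$, and its negative literal has $(a,b,c)=(\alpha,\gamma,\beta)$. For a clause with literals indexed by $i\in\mathbb Z_3$, add letters $o,y_0,y_1,y_2$ and the triples
$$a_ic_io,\qquad b_ioy_i,\qquad c_iy_iy_{i+1}\qquad(i\in\mathbb Z_3).$$
Let $p$ be the total number of letters.

Given an order, declare a literal false when $abc$ is satisfied. If literal $i$ is false and its three triples hold, we obtain in turn $b_ic_io$, $c_ioy_i$ and $oy_iy_{i+1}$. The last triple cannot hold for all three $i$. So in the unsatisfiable case every order violates at least $\gamma_1p$ triples, for a constant $\gamma_1\in(0,1)$.

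Conversely, given a satisfying assignment, arrange the variables in blocks, $\alpha\gamma\beta$ if true and $\alpha\beta\gamma$ if false. For each clause choose a true literal $i$, and insert the clause's letters to obtain the local order
$$o,\ y_{i+1},\ y_{i+2},\ a_i,\ c_i,\ y_i,\ b_i.$$
This satisfies the triples of literal $i$. Starting from either of the other two blocks, the clause's letters appear cyclically as $o,y_{i+1},y_{i+2},y_i$, so the other six triples also hold. Call the resulting order $\pi$.

**Counting copies.** Let $\mathrm{cp}(Y,\omega)$ be the largest $r$ with $Y^r\preceq\omega$. Take as strings all the triples, one pair for each non-loop edge of an expander on the letters, and all single letters.

Let $\deg(a)$ count the triples and pairs containing $a$, and let $d$ be a constant exceeding every degree. Give each triple weight $3$, each pair weight $2$, and each single letter $a$ weight $d-\deg(a)$. The weights sum to $dp$. If $Y$ is drawn proportionally to weight, then $\mathbb P(a\in Y)\le3/p$.

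We claim that, in the unsatisfiable case, there is a constant $\gamma_2>0$ with
$$\mathbb E\,\mathrm{cp}(Y,\omega)\le(1-\gamma_2)|\omega|/p\quad\text{for all }\omega.\tag{4}$$

Let $\rho=\lceil2d^2/(h_0\gamma_1)\rceil$. Since $\mathrm{cp}$ is superadditive under concatenation, we may replace $\omega$ by a power and assume that $\rho p$ divides $|\omega|$.

For each triple or pair $Y$, fix an embedding of $Y^{\mathrm{cp}(Y,\omega)}$. A position is *wasted for $Y$* if it carries a letter of $Y$ but is not used by the embedding. Counting wasted positions separately for each $Y$,
$$dp\,\mathbb E\,\mathrm{cp}(Y,\omega)=d|\omega|-\text{total waste}.$$

Cut $\omega$ into windows of length $\rho p$. Consider a window with waste $\ell$, letter counts $n_a$, and $Z$ absent letters. The used positions of a pair $ab$ alternate, so $|n_a-n_b|$ is at most one plus the waste of that pair. Applying expansion to the level sets of $(n_a)$, whose mean is $\rho$, gives
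$$\rho Z\le\sum_a|n_a-\rho|\le2\sum_a|n_a-\mathrm{median}|\le\frac2{h_0}\Big(\frac{dp}2+\ell\Big).$$

Order the letters by first occurrence in the window, with absent letters last. A triple with no waste and no absent letter is satisfied. Hence
$$\gamma_1p\le\ell+dZ\le2\ell+\gamma_1p/2.$$
Every window therefore has waste at least $\gamma_1p/4$. This proves (4) with $\gamma_2=\gamma_1/(4\rho d)$.

Choose a constant integer $r$ with $\lambda:=r/((r+1)(1-\gamma_2))>1$. Replace each string $Y$ by $Y^r$, and put $L_1=(r+1)p$. In the satisfiable case, $\pi^{r+1}$ is a common supersequence of length $L_1$. Otherwise $\mathbb E\,\mathrm{cp}(Y,\omega)\le|\omega|/(\lambda L_1)$.

**Products.** Obtain $X\otimes Y$ from $X$ by replacing each letter $a$ with $(a,y_1)\cdots(a,y_{|Y|})$. A product of supersequences is a supersequence of the product.

For the other direction, fix $Y$ and a word $\omega$ over pairs. For each $a$, greedily match consecutive copies of $Y$ on the positions whose first coordinate is $a$, and mark each position that completes a copy. Let $\omega^Y$ list the first coordinates of the marked positions.

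Any interval of $\omega$ that contains $a\otimes Y$ as a subsequence also contains a mark for $a$, since it completes the copy in progress. Writing $\omega_a$ for the word of second coordinates paired with $a$, we obtain
$$\mathrm{cp}(X\otimes Y,\omega)\le\mathrm{cp}(X,\omega^Y),\qquad|\omega^Y|=\sum_a\mathrm{cp}(Y,\omega_a).$$
For independent $X$ and $Y$, bounds on $\mathbb E\,\mathrm{cp}/|\omega|$ therefore multiply.

Take all $k$-fold products, and let $L=L_1^k$. Then $\mathbb P(Y\preceq\omega)\le\mathbb E\,\mathrm{cp}(Y,\omega)\le|\omega|/(\lambda^kL)$. There are at most $(dp)^k$ strings, of length at most $(3r)^k$. Each letter has at most $(dr)^k$ occurrences, and $L\,\mathbb P(a\in Y)\le(3r+3)^k$. A large enough $c_0$ gives all the stated bounds. ∎

### C.2 Proof of Proposition 2: size and the satisfiable case

The number of colour vectors in a group is a power of two, at most $R^{H^2}\le2^R$. So it divides the group size.

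Each letter has at most $(R^H2^{2^{R^H}})^{Q^2}\le\exp\exp\exp(Q^3)\le p$ probes, and each group has at most $p$ arms. Hence $p\le n\le p^{O(k)}$, and $\ln n=O(L)$.

**The learner.** Replace each observed reward by a Bernoulli sample with that reward as its mean. Read the common supersequence from left to right. When its current letter is the next unmatched letter of $Y$, group $Y$ performs its next $Q$ stages.

In stage $j$, the group lists its $\kappa_{j-1}$ survivors and spends $\lceil C/\varepsilon^2\rceil R^j$ rounds on each colour. It keeps the $\kappa_j$ arms with the largest averages in that stage, breaking ties at random. All stages have the same duration, and the components of a probe can be chosen separately. So the groups run in parallel, for $O(T_0/\varepsilon^2)$ rounds in total, and each ends with one winner.

Playing the hub $O(\ln n/\varepsilon^2)$ times finds an $\varepsilon/2$-optimal arm among the hub and the probes. Median elimination with accuracy $\varepsilon/2$ on all the winners takes $O(QL/\varepsilon^2)$ rounds. Each of these two steps is run with error $0.01$.

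**Correctness.** Suppose a best arm $u^*$ belongs to a group. Call an arm *bad* if its mean is below $\mu^*-\varepsilon/2$. Let $\beta_j$ be the fraction of bad survivors in that group after stage $j$.

Within a stage, scores are independent and stochastically ordered by the means. Exchanging the laws of two arms shows that the better one is at least as likely to survive. Hence $(\beta_j)$ is a supermartingale.

An estimate in stage $j$ errs by more than $\varepsilon/4$ with probability at most $e_j=2\exp(-CR^j/8)$. If $u^*$ is estimated accurately but dropped, then every bad survivor was estimated inaccurately. Therefore, for $C$ large,
$$\mathbb P(\text{bad winner})\le\sum_j\mathbb E\big[\beta_j\mathbf 1\{u^*\text{ dropped at stage }j\}\big]\le\sum_je_j\Big(1+\frac{\kappa_{j-1}}{\kappa_j}\Big)\le0.01,$$
since $\kappa_{j-1}/\kappa_j\le2^{R^j}$. ∎

### C.3 Proof of Proposition 2: the unsatisfiable case

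Under $\mathbb P_0$ all arms are $\mathrm{Ber}(1/2)$. Under $\mathbb P_u$, arm $u$ is $\mathrm{Ber}(3/4)$ and is the only correct answer. Let $T_1=\lfloor\lambda^kT_0/640\rfloor$, and consider only the first $\min(\tau,T_1)$ rounds. Histories include the learner's random seed. All $o(1)$ terms are uniform as $Q\to\infty$.

A *cell* $(Y,z)$ consists of the arms of group $Y$ with colour vector $z$. Its size is $\nu\ge2^{R^h}R^{-H^2}$. For a given cell, we use the following terms.

- A *$j$-round* plays a probe of letter $a(Y,j)$ whose colour for $(Y,j)$ is $z_j$.
- Set $\sigma_0=0$. Let $\sigma_j$ be the time of the $(R^j/8)$th $j$-round after $\sigma_{j-1}$, or $\infty$ if there is none. The cell is *finished* at time $\sigma_h$.
- The cell is *overloaded* once it has had $Q^6R^j$ $j$-rounds for some $j$.

Let $\sigma$ be the first time at which the cell is finished or overloaded, or $\min(\tau,T_1)$ is reached.

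**Step 1: few cells are overloaded or finished.** Fix a sequence of plays. Draw $Y$ as in Lemma 3, and draw $z$ uniformly.

The expected number of $j$-rounds is at most $T_1(Q/L)R^{j-H}\le Q^3R^j$. By Markov's inequality and a union bound over at most $Q^2$ stages, the cell is overloaded with probability at most $1/Q$.

Form a word $\omega$ by writing $a$ whenever the number of plays of $a$-probes reaches a multiple of $QR^H/64$. Then $|\omega|\le\lambda^kL/10$, so $\mathbb P(Y\preceq\omega)\le0.1$.

Call stage $j$ *fast* if $\sigma_j<\infty$ and $(\sigma_{j-1},\sigma_j]$ contains at most $R^H/32$ plays of letter $a(Y,j)$. In that many plays, at most $R^{H-j}/4$ colours can each occur $R^j/8$ times. Since $\sigma_{j-1}$ does not depend on $z_j$, the stage is fast with probability at most $1/4$, given $Y$ and $z_{<j}$.

By the Azuma–Hoeffding inequality, except with probability $Qe^{-Q/8}$, fewer than half of the $Q$ stages belonging to each position of $Y$ are fast. If the cell is also finished, each position takes more than $QR^H/64$ plays of its letter, so $Y\preceq\omega$. Hence the cell is finished with probability at most $0.1+o(1)$.

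**Step 2: a best arm stays hidden until $\sigma$.** Fix a cell and an arm $u$ in it. An observation of $u$ at time $t$ is *premature* if, for some $i\ge2$, round $t$ is an $i$-round, its list for $(Y,i)$ contains $u$, and $t\le\sigma_{i-1}$.

Suppose there is no premature observation up to a time $t\le\min(\sigma,\sigma_j)$. Then $u$ has been observed only in $i$-rounds with $i<j$, and in $j$-rounds after $\sigma_{j-1}$. The number of observations is at most
$$\sum_{i<j}Q^6R^i+R^j/8\le R^j/4.$$
So the likelihood ratio $d\mathbb P_u/d\mathbb P_0$ is then at most $2^{R^j/4}$.

In particular, just before a first premature observation through stage $i$, the ratio is at most $2^{R^{i-1}/4}$. Up to $\sigma$ there are at most $Q^6R^i$ $i$-rounds, each listing $\kappa_{i-1}$ arms for $(Y,i)$. Changing measure to $\mathbb P_0$ gives
$$\frac1\nu\sum_u\mathbb P_u(\text{premature observation of }u\text{ by }\sigma)\le\sum_{i\ge2}Q^6R^iR^{H^2}2^{-3R^{i-1}/4}=o(1).$$

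Let $Z_u$ be the likelihood ratio of the observations of $u$ made up to $\sigma$ and before the first premature one. Whether an observation is included is decided before its value is drawn, and the values are independent. Therefore $\mathbb E_0Z_u=1$, and $\mathbb E_0Z_uZ_{u'}=1$ for $u\ne u'$. Since $Z_u\le2^{R^h/4}$,
$$\mathrm{Var}_0\Big(\frac1\nu\sum_uZ_u\Big)\le2^{R^h/4}/\nu=o(1).$$
Every event $E$ determined by time $\sigma$ thus satisfies
$$\frac1\nu\sum_u\mathbb P_u(E)\le\mathbb P_0(E)+o(1).\tag{5}$$

**Step 3: conclusion.** Let $E$ be the event that $\tau>T_1$, or the cell is finished or overloaded, or $\hat a$ lies in the cell. It is determined by time $\sigma$, and $\mathbb P_u(E)\ge0.95$ for every $u$ in the cell. By (5), $\mathbb P_0(E)\ge0.95-o(1)$.

Now average over the random cell, which is independent of the run under $\mathbb P_0$. It contains $\hat a$ with probability at most $Q/L=o(1)$. Step 1 then gives
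$$\mathbb P_0(\tau>T_1)\ge0.85-o(1)\ge3/4.\qquad∎$$

### C.4 Proof of Theorem 3

For fixed $\varepsilon$, Proposition 2 separates satisfiable from unsatisfiable formulas by a factor $\Omega(\lambda^k)$ in $T(G,\varepsilon)$. For constant $k$ and all sufficiently large formulas, the reduction takes polynomial time. This proves part 1.

Next take the largest $k$ with $c_0^{3k}\le\ln\ln\ln p$. The reduction then takes time $p^{O(\ln\ln\ln\ln p)}$, and $J=O(\ln\ln\ln p)$. The gap is $\Omega(J^{\ln\lambda/(3\ln c_0)})$. This proves the approximation claim in part 3, with $c=\ln\lambda/(4\ln c_0)$.

Finally, suppose that a polynomial-time learner is within a constant factor, or within $O(J^c)$, of $T(G,\varepsilon)$. Choose $k$ accordingly, and simulate the learner under $\mathbb P_0$ for $T_1=p^{O(k)}$ rounds. If $\varphi$ is satisfiable, Markov's inequality shows that it stops with probability at least $3/4$. Otherwise it stops with probability at most $1/4$. This decides SAT within the stated randomized time bounds, and proves the remaining claims. ∎
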